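\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On well-posedness of L\'evy surplus processes under endogenous regime switching: two regimes versus three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Models of Chapter 11 reorganization lead to a surplus process that follows one of several L\'evy processes, according to the cell of a partition of the line in which it lies. For two spectrally negative regimes, we prove that the resulting equation has a weak solution, unique in law, for every Borel partition and every initial value if and only if the two Laplace exponents are comparable at infinity. With three regimes, comparability is no longer sufficient. For each $\alpha\in(1,2)$ we construct three spectrally negative processes with L\'evy densities comparable to $z^{-1-\alpha}$, and a Borel partition for which uniqueness in law fails from every initial value. A symmetric version, valid for each $\alpha\in(0,2)$, shows that the martingale problem for a uniformly elliptic stable-like operator with a measurable kernel can be ill-posed in dimension one. For uniformly elliptic diffusions this happens only from dimension three on.
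\end{abstract}

\noindent\textbf{AMS}: 60G51, 60H10, 60J76, 91G05

\section{Introduction}

In many risk models the dynamics of the surplus depend on its own level. The premium rate changes at a threshold in \cite{KL10} and varies with the level in \cite{CPRY19}; see \cite{XZZ19} for related equations with discontinuous coefficients. In models of Chapter 11 bankruptcy the regulator may change the claims as well as the premium. Following the diffusion model of \cite{LLTZ20}, \cite{WYZ21} let the surplus switch from one spectrally negative L\'evy process to another when it falls below $0$, and back when it reaches a safety barrier $c>0$. The gap between the two levels keeps the switching times apart. When they discuss the regulator's choice $c\downarrow0$, they have to suppose that the process is still well defined. \cite{NY19} construct a process with a single threshold by excursion theory and leave open the solvability of its stochastic equation in the unbounded variation case. \cite{BRP25} avoid the difficulty by allowing switches only at Poisson times. Behind these models is the equation
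\begin{equation}\label{sde}
U(t)=U(0)+\sum_{i=1}^{m}\int_0^t\one_{D_i}(U(s-))\,\dd X_i(s),
\end{equation}
where $X_1,\dots,X_m$ are L\'evy processes and $D_1,\dots,D_m$ partition the line. A feedback rule obtained from dynamic programming is in general only known to be measurable. One therefore wants to know whether every Borel partition determines a process.

For bounded, uniformly elliptic diffusion coefficients the answer is classical. Measurability gives uniqueness in law in dimensions one and two, see \cite{Kry69} and \cite{SV79}. It does not in dimension three, by the examples of \cite{Nad97} and \cite{Saf99}. For pure jump processes, the general uniqueness theorems ask for a modulus of continuity in the state variable, as in \cite{Bass88}, \cite{BT09} and \cite{MP14}. Measurable coefficients are allowed when they enter as a perturbation, as in \cite{Kom84}, or through a time change, as in \cite{Zan02}. To our knowledge, it has not been settled whether uniform ellipticity is enough on the line.

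We show that the answer depends on the number of regimes. For two spectrally negative regimes, \eqref{sde} is well posed in law for every Borel partition exactly when the Laplace exponents are comparable at infinity (Theorem \ref{thm:two}). No regularity of the L\'evy measures is needed. For such pairs the Chapter 11 surplus without dividends converges in law as $c\downarrow0$. In contrast, we find three spectrally negative regimes, all with L\'evy densities comparable to $z^{-1-\alpha}$ for a given $\alpha\in(1,2)$, and a Borel partition for which uniqueness fails from every initial value. Any two of these regimes are well posed together. With symmetric jumps, the construction gives a uniformly elliptic operator of any order $\alpha\in(0,2)$ on the line whose martingale problem has several solutions, for initial values in a set of positive measure (Theorem \ref{thm:example}). All our statements concern weak solutions. We do not study pathwise uniqueness or optimize dividends.

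The result for two regimes uses the $L^2$ perturbation method familiar from \cite{SV79}. It applies without a smallness condition because spectrally negative symbols lie asymptotically in one quadrant of the complex plane. For three regimes, we build two solutions of the forward equation by convex integration. The general scheme follows \cite{MS03}, the use of laminates to defeat $L^1$ estimates follows \cite{CFM05} and \cite{AFS08}, and the passage from martingales to widely separated frequencies is in the spirit of \cite{Bou83}. The main new step is a finite martingale in $\R^3$ along which the discrepancy between two occupation densities contracts (Lemmas \ref{lem:growth} and \ref{lem:contract}). Different ranges of jump sizes take the role that different directions in space have for diffusions.

Section \ref{sec:model} formulates the problem and relates it to occupation measures. Sections \ref{sec:two} and \ref{sec:three} treat two and three regimes, respectively. Section \ref{sec:example} gives explicit L\'evy measures and a consequence for the valuation of dividends.

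\section{The Surplus Process under Endogenous Regime Switching}\label{sec:model}

\subsection{Problem formulation}

Fix the law of an $\R^m$-valued L\'evy process $\mathbf X=(X_1,\dots,X_m)$ started at $0$. Its coordinates, the \emph{regimes}, may be dependent. Write $\E\,\ee^{\ii\xi X_i(t)}=\ee^{-t\Psi_i(\xi)}$.

\begin{definition}
Consider a filtered probability space satisfying the usual conditions, on which $\mathbf X$ is a L\'evy process with respect to the filtration. A \emph{switching process} is an adapted process
\[
V(t)=V(0)+\sum_{i=1}^m\int_0^t\one_{\{I(s)=i\}}\,\dd X_i(s),
\]
where $I$ is predictable with values in $\{1,\dots,m\}$. Given a Borel partition $(D_i)$ of $\R$, it is a \emph{solution} of \eqref{sde} if $V(s-)\in D_{I(s)}$ for all $s>0$. The equation is \emph{well posed} if, for every $x\in\R$, there is a solution started at $x$ and all such solutions have the same law.
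\end{definition}

We shall distinguish solutions by the present value
\[
\mathcal V(U):=\E\int_0^\infty \ee^{-t}\one_{D_1}(U(t))\,\dd t .
\]
We write $f\asymp g$ if $f/g$ stays between two positive constants for all large arguments. The letters $c,C$ in estimates denote positive constants that may change from line to line.

\subsection{Preliminaries on spectrally negative L\'evy processes}

A L\'evy process is \emph{spectrally negative} if it has no positive jumps and its paths are not non-increasing. Its Laplace exponent is
\[
\psi(\theta)=\gamma\theta+\tfrac12\sigma^2\theta^2+\int_0^\infty\big(\ee^{-\theta z}-1+\theta z\one_{(0,1]}(z)\big)\upsilon(\dd z).
\]
We have $\Psi(\xi)=-\psi(\ii\xi)$. For large $\theta$, the function $\psi$ is increasing and $\psi(\theta)\ge c\theta$.

\begin{lem}\label{lem:symbol}
Let $X_1$ and $X_2$ be spectrally negative.
\begin{itemize}
\item[(i)] We have $|\Psi_i(\xi)|\asymp\psi_i(\xi)\asymp\psi_i(2\xi)$.
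\item[(ii)] If $\psi_1\asymp\psi_2$, there are $\kappa<1$ and $q_0>0$ such that, for $q\ge q_0$,
\[
\sup_{\xi\in\R}\Big|\frac{\Psi_1-\Psi_2}{2q+\Psi_1+\Psi_2}(\xi)\Big|\le\kappa
\qquad\text{and}\qquad
\frac1{2q+\Psi_1+\Psi_2}\in L^2(\R).
\]
\end{itemize}
\end{lem}

\begin{proof}
We prove (i) and, when $\psi_1\asymp\psi_2$, the bound
\begin{equation}\label{angle}
\operatorname{Re}\big(\Psi_1\overline{\Psi_2}\big)(\xi)\ge c\,\psi_1(\xi)\psi_2(\xi)\quad\text{for large }\xi .
\end{equation}
Neither claim is affected if $\psi_i$ and $\Psi_i$ change by $o(\psi_i)$. We drop the index for now. Removing the jumps larger than a fixed $r\le1$ is a bounded change, and it replaces $\gamma$ by $\gamma+\int_{(r,1]}z\,\upsilon(\dd z)$. If $\sigma=0$, this number is positive for small $r$. If $\sigma>0$, the drift term is $o(\psi)$. So we may assume that $\gamma\ge0$ and that $\upsilon$ is carried by $(0,1]$.

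For $\xi>0$ we then have $\Psi=a-\ii b$, where
\[
a=\tfrac12\sigma^2\xi^2+\int(1-\cos\xi z)\,\upsilon(\dd z)\ge0,\qquad
b=\gamma\xi+\int(\xi z-\sin\xi z)\,\upsilon(\dd z)\ge0 .
\]
Put $s=\sigma^2\xi^2+\int_{\xi z\le1}(\xi z)^2\upsilon(\dd z)$ and $\ell=\gamma\xi+\int_{\xi z>1}\xi z\,\upsilon(\dd z)$. Comparing integrands gives
\[
\psi(\xi)\asymp s+\ell,\qquad a+b\le C(s+\ell),\qquad a\ge cs,\qquad b\ge c\ell+c\int_{\xi z\le1}(\xi z)^3\upsilon(\dd z).
\]
Hence $|\Psi|\asymp\psi$. For $K\ge1$ and large $\xi$ we also get, with constants independent of $K$,
\begin{align}
\psi(K\xi)&\le C(K^2s+K\ell)\le C\big(K^2a+K\psi(\xi)\big),\label{up}\\
\psi(K\xi)&\ge cK^2\Big(s-K\int_{\xi z\le1}(\xi z)^3\upsilon(\dd z)\Big)\ge cK^2\psi(\xi)-CK^3b .\label{low}
\end{align}
Taking $K=2$ in \eqref{up} completes (i).

The vectors $(a_i,b_i)/\psi_i$ stay in a compact subset of $[0,\infty)^2\setminus\{0\}$. If \eqref{angle} fails, they converge to orthogonal limits along some sequence $\xi_n\to\infty$. After relabelling, $b_1/\psi_1\to0$ and $a_2/\psi_2\to0$. By \eqref{up} and \eqref{low},
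\[
\liminf_{n\to\infty}\frac{(\psi_1/\psi_2)(K\xi_n)}{(\psi_1/\psi_2)(\xi_n)}\ge cK\qquad\text{for every }K\ge1,
\]
which contradicts $\psi_1\asymp\psi_2$. This proves \eqref{angle}.

Now $|\Psi_1+\Psi_2|^2-|\Psi_1-\Psi_2|^2=4\operatorname{Re}(\Psi_1\overline{\Psi_2})$. So for large $|\xi|$ we have $|\Psi_1+\Psi_2|\ge c|\xi|$ and $|\Psi_1-\Psi_2|\le\kappa|\Psi_1+\Psi_2|$ with $\kappa\in(0,1)$. Since $\operatorname{Re}\Psi_i\ge0$, the modulus of $2q+\Psi_1+\Psi_2$ is at least $\max\{2q,|\Psi_1+\Psi_2|\}$. A large $q$ therefore takes care of bounded $\xi$, and (ii) follows.
\end{proof}

\subsection{Occupation measures and the forward equation}

In this subsection the regimes are arbitrary L\'evy processes unless stated otherwise. For $q>0$, the $q$-occupation measures of a switching process are
\[
\mu_i(B):=\E\int_0^\infty\ee^{-qt}\one_{\{I(t)=i,\ V(t)\in B\}}\,\dd t .
\]
Write $\widehat\mu(\xi)=\int\ee^{\ii\xi x}\mu(\dd x)$. It\^o's formula for $\ee^{-qt+\ii\xi V(t)}$ gives the forward equation
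\begin{equation}\label{forward}
\sum_{i=1}^m\big(q+\Psi_i(\xi)\big)\widehat\mu_i(\xi)=\E\,\ee^{\ii\xi V(0)} .
\end{equation}
Let $\T=\R/2\pi\mathbb Z$, with uniform probability measure $\rho$. We identify $2\pi$-periodic subsets of $\R$ with subsets of $\T$.

\begin{lem}\label{lem:limit}
Let $V^n$ be switching processes with a common initial law and $q$-occupation measures $\mu_i^n$. The laws of $(\mathbf X,V^n)$ are tight in the Skorokhod space. If $\mu_i^n\to\mu_i$ weakly and $\mu_i$ is carried by $D_i$ for each $i$, then every limit point is a solution of \eqref{sde} with $q$-occupation measures $\mu_i$. For a periodic partition, the same holds with all occupation measures projected onto $\T$.
\end{lem}

\begin{proof}
Let $\Pi_i$ be the L\'evy measure of $X_i$, and let $H$ be predictable with $|H|\le1$. Splitting off the jumps larger than $R$ and using Doob's inequality gives
\begin{equation}\label{doob}
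\mathbb P\Big(\sup_{s\le t}\Big|\int_0^sH\,\dd X_i\Big|>\varepsilon\Big)\le t\,\Pi_i(|z|>R)+C_R(\varepsilon^{-1}+\varepsilon^{-2})\,\E\int_0^t|H(s)|\,\dd s .
\end{equation}
Tightness follows from Aldous' criterion. Let $(\mathbf X,U)$ be a limit point. Independence of increments passes to the limit, so $\mathbf X$ is a L\'evy process in the filtration generated by $(\mathbf X,U)$. The total $q$-occupation measure of $U$ is $\mu=\sum_i\mu_i$.

Take continuous functions $\chi_i:\R\to[0,1]$, periodic in the periodic case. The integrators have a fixed L\'evy law, so Theorem 2.2 of \cite{KP91} on the convergence of stochastic integrals applies. Along the subsequence,
\[
\sum_i\int_0^\cdot\big(\one_{\{I^n(s)=i\}}-\chi_i(V^n(s-))\big)\dd X_i(s)
\ \Longrightarrow\
\Delta:=U-U(0)-\sum_i\int_0^\cdot\chi_i(U(s-))\,\dd X_i(s).
\]
Moreover,
\[
\E\int_0^\infty\ee^{-qt}\big|\one_{\{I^n(t)=i\}}-\chi_i(V^n(t))\big|\dd t
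=\int(1-\chi_i)\,\dd\mu_i^n+\sum_{j\ne i}\int\chi_i\,\dd\mu_j^n
\longrightarrow\int|\one_{D_i}-\chi_i|\,\dd\mu .
\]
Now let $\chi_i\to\one_{D_i}$ in $L^1(\mu)$. By \eqref{doob} and the last two displays, $\Delta\to0$ in probability. By \eqref{doob} again, the integrals in $\Delta$ converge to those in \eqref{sde}. So $U$ is a solution, and its occupation measures are $\one_{D_i}\mu=\mu_i$.
\end{proof}

The next lemma is a superposition principle; compare \cite{KS98} and \cite{RXZ20}. For L\'evy regimes it has a short direct proof.

\begin{lem}\label{lem:super}
Let $(D_i)$ be periodic. Let $\mu_i$ be finite non-negative measures on $\T$, carried by $D_i$, such that
\begin{equation}\label{circle}
\sum_{i=1}^m\big(1+\Psi_i(n)\big)\widehat\mu_i(n)=\one_{\{n=0\}},\qquad n\in\mathbb Z .
\end{equation}
Then \eqref{sde} has a solution, with $U(0)$ uniform on $[0,2\pi)$, whose $1$-occupation measures project to the $\mu_i$.
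\end{lem}

\begin{proof}
Fix $\lambda>0$. Let $\pi_i$ be the law on $\T$ of $X_i$ at an independent exponential time of rate $\lambda+1$, so that $\widehat\pi_i=(\lambda+1)/(\lambda+1+\Psi_i)$. Let $\nu_i$ be the convolution of $\mu_i$ with all $\pi_j$, $j\ne i$, and put $\nu=\sum_i\nu_i$. Multiplying \eqref{circle} by $\prod_j\widehat\pi_j(n)$ shows that
\begin{equation}\label{fixed}
(\lambda+1)\nu=\rho+\lambda\sum_i\nu_i*\pi_i .
\end{equation}
Choose densities $a_i=\dd\nu_i/\dd\nu\ge0$ with $\sum_ia_i=1$ everywhere.

Start $V^\lambda$ uniformly on $[0,2\pi)$. Inspect it at $T_0=0$ and at the arrival times $T_j$ of an independent Poisson process of rate $\lambda$. On $(T_j,T_{j+1}]$, use regime $i$ with probability $a_i(V^\lambda(T_j))$. The finite measure $\beta=\sum_j\E[\ee^{-T_j};V^\lambda(T_j)\in\cdot\,]$ on $\T$ satisfies
\[
\beta=\rho+\frac{\lambda}{\lambda+1}\sum_i(a_i\beta)*\pi_i .
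\]
The right side is a contraction of $\beta$ in total variation, so $\beta=(\lambda+1)\nu$ by \eqref{fixed}. The $i$-th projected occupation measure of $V^\lambda$ is thus
\[
(\lambda+1)^{-1}(a_i\beta)*\pi_i=\mu_i*\pi_1*\dots*\pi_m .
\]
It converges weakly to $\mu_i$ as $\lambda\to\infty$, and Lemma \ref{lem:limit} applies.
\end{proof}

\begin{proposition}\label{prop:nonunique}
Suppose that two families $(\mu_i^+)$ and $(\mu_i^-)$ satisfy the assumptions of Lemma \ref{lem:super} for the same partition, and that $\mu_1^+(\T)\ne\mu_1^-(\T)$. Then, for $x$ in a set of positive Lebesgue measure, there are two solutions started at $x$ with different values of $\mathcal V$. If all regimes are spectrally negative, this holds for every $x\in\R$. If all $\mu_i^\pm$ are absolutely continuous, these conclusions survive any change of the partition on a Lebesgue null set.
\end{proposition}

\begin{proof}
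Lemma \ref{lem:super} gives two solutions with the same initial law and with $\mathcal V=\mu_1^\pm(\T)$. Their conditional laws given $U(0)=y$ are solutions started at $y$, for almost every $y$. This proves the first claim. Fix a point $y$ with two such solutions having different values. Translation gives the same at each point of $y+2\pi\mathbb Z$.

Let the regimes be spectrally negative, and choose $\theta>0$ with $\psi_i(\theta)\ge1$ for all $i$. Let $U$ be a solution started at $x'$, and let $\tau$ be its hitting time of a level $y'>x'$. As there are no positive jumps, $\ee^{\theta U(t)-t}$ stopped at $\tau$ is a bounded submartingale. Hence $\E\,\ee^{-\tau}\ge\ee^{-\theta(y'-x')}>0$.

Given $x$, start a solution at a point of $y+2\pi\mathbb Z$ below $x$, condition it on hitting $x$, and shift time to that instant. This is a solution started at $x$. When it first hits a fixed point of $y+2\pi\mathbb Z$ above $x$, continue it with an independent copy of either of the two solutions from there. The two results have different values of $\mathcal V$.

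Finally, let the $\mu_i^\pm$ be absolutely continuous and let $B$ be a null set. We can choose $y$ so that its two solutions spend no time in $B+2\pi\mathbb Z$. The operations above preserve this property. By \eqref{doob}, changing the partition on $B$ does not alter the integrals in \eqref{sde}.
\end{proof}

\section{Two Regimes and the Criterion for Well-posedness}\label{sec:two}

Throughout this section $m=2$ and both regimes are spectrally negative. We begin with an estimate that holds for every way of switching.

\begin{lem}\label{lem:L2}
Suppose that $\psi_1\asymp\psi_2$ and $q\ge q_0$. The $q$-occupation measures of all switching processes have densities, and these are bounded in $L^2(\R)$ by a constant depending only on $q$ and the regimes.
\end{lem}

\begin{proof}
With $\mu=\mu_1+\mu_2$, equation \eqref{forward} reads
\begin{equation}\label{contraction}
\widehat\mu+\frac{\Psi_1-\Psi_2}{2q+\Psi_1+\Psi_2}\,(\widehat\mu_1-\widehat\mu_2)=\frac{2\,\E\,\ee^{\ii\xi V(0)}}{2q+\Psi_1+\Psi_2}.
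\end{equation}
Let $\phi$ be a centred Gaussian density. Since $|(\mu_1-\mu_2)*\phi|\le\mu*\phi$, Plancherel's theorem and Lemma \ref{lem:symbol} give $\|\mu*\phi\|_2\le\kappa\|\mu*\phi\|_2+C$. These norms are finite, so $\|\mu*\phi\|_2\le C/(1-\kappa)$. Now let the variance of $\phi$ tend to zero.
\end{proof}

\begin{thm}\label{thm:two}
For two spectrally negative regimes, \eqref{sde} is well posed for every Borel partition if and only if $\psi_1\asymp\psi_2$. In that case, switching processes $V^n$ started at $x$ converge in law to the solution whenever
\begin{equation}\label{mismatch}
\E\int_0^t\one_{\{V^n(s)\notin D_{I^n(s)}\}}\,\dd s\longrightarrow0\qquad\text{for every }t>0 .
\end{equation}
\end{thm}

\begin{proof}
Suppose first that $\psi_1\asymp\psi_2$.

\emph{Uniqueness.} Take two solutions with the same initial law, and let $f,f'\in L^2$ be the densities of their total $q$-occupation measures, $q\ge q_0$. For a solution, $\mu_1-\mu_2=(\one_{D_1}-\one_{D_2})\mu$. So \eqref{contraction} gives
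\[
\|f-f'\|_2\le\kappa\,\|(\one_{D_1}-\one_{D_2})(f-f')\|_2=\kappa\|f-f'\|_2 ,
\]
and $f=f'$. By Laplace inversion in $q$ and right-continuity, the one-dimensional distributions agree. A solution conditioned on an event prior to time $s$, and then shifted by $s$, is again a solution. The finite-dimensional distributions therefore agree by induction.

\emph{Convergence.} Assume \eqref{mismatch}. Along subsequences, $\mu_i^n$ converges to some $\mu_i$ weakly as measures and, by Lemma \ref{lem:L2}, weakly in $L^2$. The second mode of convergence and \eqref{mismatch} show that $\mu_i$ is carried by $D_i$. By Lemma \ref{lem:limit} every limit point of $V^n$ is a solution. Uniqueness gives convergence of the whole sequence.

\emph{Existence.} It remains to find one sequence satisfying \eqref{mismatch}. Let $A_n$ be a finite union of intervals such that $B_n=(A_n\triangle D_1)\cap[-n,n]$ has measure at most $1/n$. Choose $\delta_n>0$ so that the closed $\delta_n$-neighbourhood $B_n'$ of $\partial A_n$ has measure at most $1/n$. On $(jh_n,(j+1)h_n]$, let $V^n$ use regime $1$ if $V^n(jh_n)\in A_n$, and regime $2$ otherwise. The event in \eqref{mismatch} requires one of three things:
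\begin{itemize}
\item $V^n(s)\in B_n\cup B_n'$;
\item $|V^n(s)|>n$;
\item $V^n$ has moved by more than $\delta_n$ since the last grid time.
\end{itemize}
The first contributes $o(1)$ by Lemma \ref{lem:L2}. The other two do so by \eqref{doob}, if $h_n\to0$ fast enough.

\emph{Necessity.} Suppose that the exponents are not comparable, say $\liminf_{\theta\to\infty}\psi_2/\psi_1=0$. Put $r=(1+\Psi_2)/(1+\Psi_1)$. By Lemma \ref{lem:symbol}(i), there are positive integers $n_j$ with $n_{j+1}\ge4n_j$ and
\[
|r(n)|\le4^{-j}\qquad\text{for } n_j/2\le|n|\le2n_j .
\]
The Riesz product $\varrho=\prod_{j\ge1}(1+\cos n_jx)\,\rho(\dd x)$ is a singular probability measure on $\T$; see Section V.7 of \cite{Zyg59}. Its non-zero frequencies lie in the blocks $n_j/2\le|n|\le2n_j$. The coefficients in the $j$-th block are non-negative and sum to $2^{j-1}$. Hence $r\widehat\varrho$ is summable, and it is the Fourier transform of $g\rho$ for a continuous real function $g$.

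Let $D_2$ be a periodic null set carrying $\varrho$, and let $D_1$ be its complement. For every small $\varepsilon\ge0$, the measures $\mu_1=(1-\varepsilon g)\rho$ and $\mu_2=\varepsilon\varrho$ are non-negative and satisfy \eqref{circle}, with $\mu_1(\T)=1-\varepsilon$. By Proposition \ref{prop:nonunique}, uniqueness fails from every initial value.
\end{proof}

\begin{rem}
Suppose that the two processes of \cite{WYZ21} are jointly L\'evy and have comparable exponents. Without dividends and without stopping at bankruptcy, their surplus is a switching process. It disagrees with the partition $D_1=[0,\infty)$, $D_2=(-\infty,0)$ only while it lies in $[0,c]$. By Lemma \ref{lem:L2}, the expected time spent there up to a fixed horizon is $O(\sqrt c)$. So the surplus converges in law as $c\downarrow0$, and the limit is the unique weak solution of the equation posed in \cite{NY19}. When the exponents are not comparable, Theorem \ref{thm:two} exhibits one bad partition and says nothing about a single threshold.
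\end{rem}

\section{Three Regimes and the Failure of Uniqueness}\label{sec:three}

From now on $m=3$. For $u\in\R^3$, let $\min u$ and $\max u$ be its smallest and largest entries. Let $e_1,e_2,e_3$ be the standard basis and $\one=(1,1,1)$. Given $\Lambda\ge2$, let $p^k\in\R^3$ have $k$-th entry $1$ and other entries $1/\Lambda$. We consider regimes that take turns in being the most active.

\medskip\noindent\textbf{Condition $(\mathrm O_\Lambda)$.} For each $k\in\{1,2,3\}$ there are integers $\omega_j\to\infty$ such that
\[
\lim_{j\to\infty}\frac{1+\Psi_i(l\omega_j+n)}{1+\Psi_1(l\omega_j+n)}=\frac{p^k_i}{p^k_1}
\qquad\text{for } i=1,2,3 \text{ and all integers } l\ge1,\ n .
\]

Under this condition, the left side of \eqref{circle} is almost insensitive to fast oscillations in directions orthogonal to $p^k$. We encode successive oscillations as a martingale. All martingales below have finitely many steps $t=0,\dots,T$. They live on a finite probability space with a filtration $(\mathcal G_t)$, where $\mathcal G_0$ is trivial.

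\begin{definition}
A martingale $(M,N)$ in $\R^3\times\R^3$ is \emph{admissible} if there is a predictable process $p_t\in\{p^1,p^2,p^3\}$ such that
\[
p_t\cdot(M_t-M_{t-1})=p_t\cdot(N_t-N_{t-1})=0,\qquad 1\le t\le T .
\]
\end{definition}

The two families in Proposition \ref{prop:nonunique} will be modelled on $M+N$ and $M-N$. Their supports force us to drive $M$ to the coordinate axes, and their positivity forces us to keep $|N|\le M$ in each coordinate.

\subsection{A martingale that contracts the discrepancy}

\begin{lem}\label{lem:growth}
There is an absolute constant $\Lambda_0\ge2$ with the following property. For $\Lambda\ge\Lambda_0$ there are a martingale $M$ in $(0,\infty)^3$ with $M_0=\one$, and a predictable $p_t\in\{p^1,p^2,p^3\}$ with $p_t\cdot(M_t-M_{t-1})=0$, such that for every $F_0\perp\one$ the recursion
\begin{equation}\label{F}
F_t=F_{t-1}-\frac{F_{t-1}\cdot M_t}{p_t\cdot M_t}\,p_t
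\end{equation}
gives $\E\big[|F_T|_1\min M_T\big]\ge12\,|F_0|_1$.
\end{lem}

\begin{proof}
We build $M$ from independent \emph{moves}, each taking two steps. The first step reveals a uniform index $k$ and leaves $M$ unchanged, with $p_t=p^1$. Let $i<j$ be the other two indices. The second step has $p_t=p^k$ and sends the current value $u$ to
\[
u\pm\Big(\frac{u_ie_i-u_je_j}{2}-\frac{u_i-u_j}{2\Lambda}\,e_k\Big),
\]
with a fair sign. For a fixed number of moves, $M$ and the linear maps $F_0\mapsto F_T$ are continuous in $1/\Lambda$ at $0$. It therefore suffices to treat $\Lambda=\infty$, where $M$ is strictly positive, and to obtain $13$ in place of $12$.

Let $\Lambda=\infty$, so that $p^k=e_k$. A move multiplies $M$ entrywise by a permutation of $(\frac32,\frac12,1)$, with the factor $1$ in position $k$. Let $G$ be the entrywise product of $F$ and $M$. By \eqref{F} we have $F_t\cdot M_t=0$, so $G$ stays in the plane $\one^\perp$. A move changes only the $k$-th entry of $F$. It therefore replaces $G$ by $AG$, where
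\[
(AG)_i=(1\pm\tfrac12)G_i,\qquad(AG)_j=(1\mp\tfrac12)G_j,\qquad(AG)_k=-(AG)_i-(AG)_j .
\]
The random linear map $A$ does not depend on $M$. We need two of its properties.

First,
\begin{equation}\label{expand}
\E|AG|_1\ge\tfrac{25}{24}|G|_1 .
\end{equation}
Indeed, given $k$, the mean of $|AG|_1$ is $|G_i|+|G_j|+\max\{|G_k|,\frac12|G_i-G_j|\}$, which is at least $|G|_1$. Up to order and a common sign, $G=(a,b,-a-b)$ with $a\ge b\ge0$. With probability $\frac13$ the index $k$ is the position of $b$, and the gain is then $a-b/2\ge|G|_1/8$.

Second, there is $c_0>0$ such that every seminorm $S$ on $\one^\perp$ satisfies
\begin{equation}\label{span}
\E\,S(AG)\ge c_0\|S\|\,|G|_1,\qquad\text{where }\|S\|:=\sup_{|G'|_1=1}S(G').
\end{equation}
Indeed, a non-zero $G\in\one^\perp$ has two non-zero entries $G_i,G_j$. The two corresponding values of $AG$ span $\one^\perp$. By compactness, \eqref{span} holds when $S$ is the modulus of a linear form. Every seminorm dominates the modulus of a linear form with the same norm.

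Now run $n$ moves from $G$. Let $G^{(n)}$ be the result and let $Y$ be the entrywise product of the $n$ multipliers. The vector $Y$ takes at most $(n+1)^6$ values $y$, and each of them defines a seminorm
\[
S_y(G)=\E\big[|G^{(n)}|_1;\,Y=y\big].
\]
By \eqref{expand}, some $y$ has $\|S_y\|\ge K_n:=(25/24)^n(n+1)^{-6}$. By symmetry, the same is true of the two cyclic shifts $y'$ and $y''$ of $y$.

Finally, run three blocks of $1+n$ moves. Let $\Gamma$ be the event that the last $n$ multipliers of the three blocks have products $y$, $y'$ and $y''$, respectively. Applying \eqref{span} once in each block gives
\[
\E\big[|G_T|_1;\Gamma\big]\ge(c_0K_n)^3|F_0|_1 .
\]
The entrywise product of $y,y',y''$ is a multiple of $\one$, and there are only three other moves. So $\max M_T\le27\min M_T$ on $\Gamma$. Since $|G_T|_1\le|F_T|_1\max M_T$, we obtain
\[
\E\big[|F_T|_1\min M_T\big]\ge\tfrac1{27}(c_0K_n)^3|F_0|_1 .
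\]
The constant exceeds $13$ for large $n$.
\end{proof}

For the rest of this section we fix a finite $\Lambda\ge\Lambda_0$. Duality turns the growth of $F$ into a contraction.

\begin{lem}\label{lem:contract}
Let $M$ be as in Lemma \ref{lem:growth}. There is a constant $C_0$ such that every $v\in\R^3$ is the initial value of a martingale $N$ for which $(M,N)$ is admissible and
\[
N_T=\tau M_T+\zeta,\qquad|\tau|\le C_0|v|_\infty,\qquad|\zeta|_\infty\le\tfrac1{12}|v|_\infty\min M_T ,
\]
with a random scalar $\tau$ and a random vector $\zeta$.
\end{lem}

\begin{proof}
Let $\zeta$ be any $\mathcal G_T$-measurable vector. We first find $\tau$, depending linearly on $\zeta$, such that $N_t=\E[\tau M_T+\zeta\,|\,\mathcal G_t]$ satisfies $p_t\cdot(N_t-N_{t-1})=0$ for all $t$. Start from $\tau=0$. For $t=T,\dots,1$ in turn, subtract from $\tau$ the current value of $p_t\cdot N_t/p_t\cdot M_t$. For $s\ge t$ this changes $N_s$ by a fixed $\mathcal G_t$-measurable multiple of $M_s$, so the constraints at later steps are preserved. It also makes $p_t\cdot N_t=0$. Then $p_t\cdot N_{t-1}=0$ as well, because $p_t$ is predictable.

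For $F$ as in \eqref{F}, we have
\[
F_t\cdot N_t=F_{t-1}\cdot N_t-(F_{t-1}\cdot M_t)\,\frac{p_t\cdot N_{t-1}}{p_t\cdot M_{t-1}} .
\]
As $F_{t-1}\cdot M_{t-1}=0$, the process $F\cdot N$ is a martingale. Hence $F_0\cdot N_0=\E[F_T\cdot\zeta]$.

Let $\zeta$ range over all random vectors with $|\zeta|_\infty\le\min M_T$. The classes of the resulting $N_0$ form a compact convex subset of $\R^3/\R\one$. Its support function at $F_0\perp\one$ is
\[
\E\big[|F_T|_1\min M_T\big]\ge12|F_0|_1 .
\]
So the set contains the image of the cube $[-12,12]^3$. By scaling, some $\zeta$ with the stated bound gives $N_0\in v+\R\one$. Adding a constant to $\tau$ makes $N_0=v$. The bound on $\tau$ follows from linearity.
\end{proof}

For $u\in[0,\infty)^3$ put $d(u):=|u|_1-\max u$. This function vanishes exactly on the coordinate axes.

\begin{lem}\label{lem:open}
There is an open set $\mathcal O\subset\{(u,v):|v_i|<u_i,\ i=1,2,3\}$, containing $(\frac13\one,0)$, such that:
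\begin{itemize}
\item[(i)] an admissible martingale whose terminal values lie in $\mathcal O$ has all its values in $\mathcal O$;
\item[(ii)] for every $z\in\mathcal O$ and $\varepsilon>0$, there is an admissible martingale $(M,N)$ in $\mathcal O$, started at $z$, with $\E\,d(M_T)<\varepsilon$.
\end{itemize}
\end{lem}

\begin{proof}
Put $C_1=4+12C_0$. Let $\mathcal O_0$ be the set of $(u,v)\in(0,\infty)^3\times\R^3$ for which there is $\tau\in\R$ with
\[
|\tau|+C_1\delta<1,\qquad\text{where }\delta:=\frac{|v-\tau u|_\infty}{\min u}.
\]
It is an open cone that contains $(\frac13\one,0)$ and lies in the convex set $\{|v_i|<u_i,\ i=1,2,3\}$. Let $\mathcal O$ be the set of initial values of admissible martingales that end in $\mathcal O_0$. It contains $\mathcal O_0$ and lies in the same convex set. It is open, because translates of admissible martingales are admissible. Property (i) follows by concatenation.

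For (ii), it suffices to show that each $(u,v)\in\mathcal O_0$ starts an admissible martingale that ends in $\mathcal O_0$ and has $\E\,d(M_T)\le\frac78d(u)$, since this can be iterated.

Take $\tau$ and $\delta$ as above. Let $p=p^k$, where $u_k=\max u$, and put $\tau'=p\cdot v/p\cdot u$ and $\zeta'=v-\tau'u$. Since $|p|_1\le2$ and $p\cdot u\ge\max u$, we have $|\tau'-\tau|\le2\delta\min u/\max u$. With $a=\frac12\min u$, it follows that
\[
p\cdot\zeta'=0,\qquad|\tau'-\tau|\le2\delta,\qquad|\zeta'|_\infty\le6\delta a .
\]
Write $u=u^0+u^1+u^2+u^3$, where $u^0=a\one$ and $u^1,u^2,u^3$ are strictly positive vectors so close to the axes that $\sum_{j=1}^3d(u^j)\le a/2$. Put $v^0=\tau'u^0+\zeta'$, and $v^j=\tau'u^j$ for $j\ge1$.

In the first step, jump to $(u^j,v^j)/\lambda_j$ with probability $\lambda_j=p\cdot u^j/p\cdot u$. This step is admissible. For $j\ge1$ the new point is in $\mathcal O_0$, because $|\tau'|<1$, and we stop. For $j=0$ we continue with $\frac a{\lambda_0}(M,\tau'M+N)$, where $(M,N)$ is given by Lemma \ref{lem:contract} with $N_0=\zeta'/a$. Each terminal value of this branch has parameters $\tau'',\delta''$ with
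\[
|\tau''|\le|\tau|+(2+6C_0)\delta,\qquad\delta''\le\delta/2 .
\]
Hence $|\tau''|+C_1\delta''\le|\tau|+C_1\delta<1$, and the value lies in $\mathcal O_0$.

The branch $j=0$ contributes at most $|u^0|_1=3a$ to the terminal mean of $d$. The others contribute at most $a/2$. As $d(u)\ge4a$, the total is at most $\frac78d(u)$.
\end{proof}

The next bound will give strong convergence.

\begin{lem}\label{lem:L1}
If $(M,N)$ is admissible, $M$ has non-negative entries and $M_0=u$, then
\[
\E|M_T-u|_1\le C\sqrt{|u|_1\,d(u)},
\]
where $C$ depends only on $\Lambda$.
\end{lem}

\begin{proof}
Write $M^{(i)}$ for the coordinates, and assume that $u_1=\max u$. For $i=2,3$ we have $\E|M^{(i)}_T-u_i|\le2u_i\le2d(u)$.

By admissibility, $M^{(1)}-u_1$ is the sum of transforms of $M^{(2)}$ and $M^{(3)}$ by predictable sequences bounded by $\Lambda$. We use the weak type inequality of \cite{Bou66}: a transform $g$ of a martingale $f$ by a predictable sequence bounded by $1$ satisfies $r\,\mathbb P(|g_T|>r)\le C\,\E|f_T|$ for $r>0$. It gives $\mathbb P(|M^{(1)}_T-u_1|>r)\le Cd(u)/r$. Since $M^{(1)}_T$ is non-negative with mean $u_1$,
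\[
\E|M^{(1)}_T-u_1|=2\,\E\big(u_1-M^{(1)}_T\big)^+\le2\int_0^{u_1}\min\Big\{1,\frac{Cd(u)}r\Big\}\dd r\le C\sqrt{u_1d(u)} .\qedhere
\]
\end{proof}

\subsection{From martingales to solutions of the forward equation}

Assume $(\mathrm O_\Lambda)$. Functions on $\T$ are regarded as densities with respect to $\rho$. A \emph{field} is a continuous map $(u,v):\T\to\R^3\times\R^3$ such that
\begin{equation}\label{field}
\sum_{i=1}^3\big(1+\Psi_i(n)\big)\widehat u_i(n)=\sum_{i=1}^3\big(1+\Psi_i(n)\big)\widehat v_i(n)=0,\qquad n\in\mathbb Z\setminus\{0\}.
\end{equation}
Fields form a vector space that contains the constants.

For an admissible martingale $Z=(M,N)$, consider the convex hulls of the values of $Z_t$ on the atoms of $\mathcal G_{t-1}$, for $1\le t\le T$. Let $\Sigma(Z)$ be the union of these hulls and $\{Z_0\}$. It is compact. Each point of such a hull starts an admissible step to its vertices. So, by Lemma \ref{lem:open}(i), $\Sigma(Z)\subset\mathcal O$ whenever $Z$ has values in $\mathcal O$.

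\begin{lem}\label{lem:wave}
Let $Z$ be admissible and let $J\subset\T$ be an arc. There are fields $w_n$ of mean zero such that
\begin{itemize}
\item[(i)] $w_n\to0$ uniformly outside $J$;
\item[(ii)] $\sup_J\operatorname{dist}(Z_0+w_n,\Sigma(Z))\to0$;
\item[(iii)] the law of $Z_0+w_n$ under the uniform distribution on $J$ converges to the law of $Z_T$.
\end{itemize}
\end{lem}

\begin{proof}
We use induction on $T$, the case $T=0$ being trivial. Let $p^k$ be the vector used in the first step, and let $Q$ be the convex hull of the values of $Z_1-Z_0$. Note that $0\in Q$. Take a step function on $\T$ with the law of $Z_1-Z_0$, using one arc for each atom of $\mathcal G_1$, and mollify it slightly. This gives a continuous $g:\T\to Q$ of mean zero that equals the step function away from its jumps. Let $\varphi:\T\to[0,1]$ be continuous, zero outside $J$, and equal to $1$ on a subarc that nearly fills $J$. With $\omega_j$ the frequencies associated with $k$, put
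\[
f_j(x)=\varphi(x)\,g(\omega_jx)\in Q .
\]

We claim that the uniform distance from $f_j$ to the fields of mean zero tends to $0$. Fej\'er means preserve the mean of $g$ and the orthogonality of both its triples to $p^k$. So, for this claim, we may take $\varphi$ and $g$ to be trigonometric polynomials. For large $j$, the Fourier coefficients of $f_j$ are then the finitely many vectors $\widehat\varphi(n)\widehat g(l)$, $l\ne0$, placed at the non-zero frequencies $l\omega_j+n$. Let $h\in\mathbb C^3$ be either triple of such a coefficient. Subtract from its first entry the number
\[
\sum_{i=1}^3\frac{1+\Psi_i(l\omega_j+n)}{1+\Psi_1(l\omega_j+n)}\,h_i .
\]
The corrected polynomial satisfies \eqref{field}. It is real, because $\Psi_i(-\xi)=\overline{\Psi_i(\xi)}$. By $(\mathrm O_\Lambda)$, each correction tends to $p^k\cdot h/p^k_1=0$. This proves the claim.

Return to the original $\varphi$ and $g$, and fix a large $j$. Each atom of $\mathcal G_1$ gives finitely many subarcs of $J$ on which $Z_0+f_j$ equals the value of $Z_1$ on that atom. These arcs are disjoint, and their total proportion of $J$ is as close as we wish to the probability of the atom. On each of them, apply the induction hypothesis to the rest of the martingale, conditioned on the atom. Add the resulting fields to the field that approximates $f_j$. There are finitely many arcs, so the sum of the uniform errors can be made arbitrarily small. A diagonal choice gives $w_n$.
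\end{proof}

We can now prove the main result of this section.

\begin{thm}\label{thm:three}
Suppose that three L\'evy regimes satisfy $(\mathrm O_\Lambda)$ for some finite $\Lambda\ge\Lambda_0$. Then there is a periodic Borel partition such that, for $x$ in a set of positive Lebesgue measure, \eqref{sde} has two solutions started at $x$ with different values of $\mathcal V$. If the regimes are spectrally negative, this holds for every $x\in\R$. Both conclusions survive any change of the partition on a Lebesgue null set.
\end{thm}

\begin{proof}
Let $z=(u,v)$ be a field with values in $\mathcal O$, and let $\varepsilon>0$. We first construct a field $z'=(u',v')$ with values in $\mathcal O$ and the same mean, such that
\begin{equation}\label{step}
\int d(u')\,\dd\rho\le C\varepsilon,\qquad
\int|u'-u|_1\,\dd\rho\le C\int\sqrt{|u|_1d(u)}\,\dd\rho+C\varepsilon ,
\end{equation}
where $C$ depends only on $\Lambda$.

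For each $x\in\T$, take a martingale $Z^x$ started at $z(x)$ as in Lemma \ref{lem:open}(ii). Choose an open arc $J_x\ni x$ on which
\[
|z-z(x)|<\min\big\{\varepsilon,\tfrac12\operatorname{dist}(\Sigma(Z^x),\mathcal O^c)\big\}
\]
and on which $\sqrt{|u|_1d(u)}$ varies by less than $\varepsilon$. Partition $\T$ into finitely many arcs, each contained in some $J_x$. Apply Lemma \ref{lem:wave} to each arc with its martingale $Z^x$, and add the resulting fields $w_n$ to $z$. For large $n$, parts (i) and (ii) of that lemma show that the sum $z'$ has values in $\mathcal O$. The fields are uniformly bounded, so part (iii) and Lemma \ref{lem:L1} give \eqref{step}.

Since $\mathcal O$ is open, the constant field
\[
u^0=\tfrac13\one,\qquad v^0=(\eta,-\eta,0)
\]
has its value in $\mathcal O$ for some $\eta>0$. Iterating \eqref{step}, we obtain fields $(u^n,v^n)$ in $\mathcal O$, all with this mean. In particular $\int|u^n|_1\dd\rho=1$. Choosing $\varepsilon$ small at each stage and using the Cauchy--Schwarz inequality, we can arrange that
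\[
\int d(u^n)\,\dd\rho\le4^{-n},\qquad\int|u^{n+1}-u^n|_1\,\dd\rho\le C2^{-n}.
\]
Thus $u^n$ converges in $L^1$ to some $u\ge0$ with $d(u)=0$ almost everywhere. Since $|v^n_i|\le u^n_i$, a subsequence of the signed measures $v_i^n\rho$ converges weakly to $v_i\rho$, where $|v_i|\le u_i$. The limit $(u,v)$ satisfies \eqref{field} and has mean $(u^0,v^0)$.

At almost every point, at most one entry of $u$ is positive. So there is a Borel partition $(D_i)$ of $\T$ with $u_i=0$ almost everywhere outside $D_i$. The measures
\[
\mu_i^\pm=(u_i\pm v_i)\rho
\]
are non-negative, absolutely continuous and carried by $D_i$. They satisfy \eqref{circle}: for $n\ne0$ by \eqref{field}, and for $n=0$ because their total mass is $1$. Finally, $\mu_1^\pm(\T)=\frac13\pm\eta$. Proposition \ref{prop:nonunique} completes the proof.
\end{proof}

\section{An Illustrative Example}\label{sec:example}

Divide the small claim sizes into three classes, and let each regime have more frequent claims in its own class. For $i=1,2,3$, put
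\[
S_i=\bigcup_{j\ge1,\ j\equiv i\ (\mathrm{mod}\ 3)}\big(2^{-(j+1)^2},\,2^{-j^2}\big],\qquad
k_i(z)=\begin{cases}\Lambda,&z\in S_i,\\ 1,&z\in(0,\infty)\setminus S_i.\end{cases}
\]

\begin{thm}\label{thm:example}
Let $\Lambda\in[\Lambda_0,\infty)$.
\begin{itemize}
\item[(i)] Let $\alpha\in(1,2)$. Let $X_1,X_2,X_3$ be spectrally negative, with no Gaussian part, with arbitrary means, and with L\'evy measures $k_i(z)z^{-1-\alpha}\dd z$. Any two of these regimes give a well-posed equation for every Borel partition. With all three, there is a Borel partition for which \eqref{sde} has, from every initial value, two solutions with different values of $\mathcal V$.
\item[(ii)] Let $\alpha\in(0,2)$. There is a Borel function $k:\R\times(0,\infty)\to\{1,\Lambda\}$ such that the martingale problem for
\[
\mathcal Lf(x)=\int_0^\infty\big(f(x+z)+f(x-z)-2f(x)\big)\frac{k(x,z)}{z^{1+\alpha}}\,\dd z,\qquad f\in C_b^2(\R),
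\]
has more than one solution for all initial values in a set of positive Lebesgue measure.
\end{itemize}
\end{thm}

\begin{proof}
(i) We have $\psi_i(\theta)\asymp\theta^\alpha$, so Theorem \ref{thm:two} applies to each pair. For $\xi>0$,
\[
\frac{1+\Psi_i(\xi)}{\xi^\alpha}=\frac{1-\ii\xi\,\E X_i(1)}{\xi^\alpha}+\int_0^\infty\big(1-\ee^{-\ii z}-\ii z\big)\,k_i(z/\xi)\,\frac{\dd z}{z^{1+\alpha}} .
\]
Fix $r\in\{1,2,3\}$. Take $\xi=l\omega_j+n$ with $\omega_j=2^{j^2+j}$, and let $j\to\infty$ along $j\equiv r\pmod3$. For each fixed $z$, the point $z/\xi$ eventually lies in $(2^{-(j+1)^2},2^{-j^2}]$, where $k_i=\Lambda p_i^r$. By dominated convergence the right side tends to
\[
\Lambda p_i^r\int_0^\infty(1-\ee^{-\ii z}-\ii z)z^{-1-\alpha}\dd z .
\]
The last integral has positive real part. Hence $(\mathrm O_\Lambda)$ holds, and Theorem \ref{thm:three} applies.

(ii) Take independent symmetric regimes with
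\[
\Psi_i(\xi)=2\int_0^\infty(1-\cos\xi z)\,k_i(z)z^{-1-\alpha}\dd z .
\]
The same change of variables verifies $(\mathrm O_\Lambda)$. Let $(D_i)$ be the partition from Theorem \ref{thm:three}, and put $k(x,z)=k_i(z)$ for $x\in D_i$. By It\^o's formula, every solution of \eqref{sde} solves the martingale problem for $\mathcal L$.
\end{proof}

\begin{rem}
The L\'evy measures are explicit once $\Lambda$ is chosen. The partition comes from a limiting procedure and is only shown to be Borel, and we have not computed $\Lambda_0$.
\end{rem}

We close with two financial implications of part (i).
\begin{itemize}
\item Suppose that dividends are paid at unit rate in regime $1$, the payment being included in the drift of $X_1$. Then $\mathcal V$ is their expected present value at unit discount rate. Translating both solutions by $2\pi j$ leaves $\mathcal V$ unchanged and sends their ruin times to infinity as $j\to\infty$. So for suitable large initial surpluses the present values up to ruin also differ. The claim frequencies, the premiums and the switching rule do not determine the value of the company.

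\item The ambiguity is not removed by monitoring the surplus frequently. The measures $\mu_i^\pm$ are absolutely continuous, so the occupation measures in the proof of Lemma \ref{lem:super} converge to them in total variation. From a uniform initial surplus, we thus have two Poisson inspection schemes whose discounted time in the wrong regime tends to zero. Their discounted times in regime $1$ tend to $\frac13+\eta$ and $\frac13-\eta$. With two comparable spectrally negative regimes, Theorem \ref{thm:two} shows that the choice of such a scheme does not matter in the limit.
\end{itemize}

\end{document}
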